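# The Cost of the Unitary Constraint in Sparsifying Transform Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary sparsifying transforms are cheap to learn, and whitening is the usual justification for restricting attention to them. That justification presumes uncorrelated coefficients. We ask what the restriction costs when the coefficients are arbitrary. Suppose white data are $s$-sparse under a transform with condition number $\kappa$, and put $\rho=(\kappa-1)/(\kappa+1)$. For large $s$, we show that the best complex unitary transform with $s^\tau$ coefficients per signal has worst-case relative squared error $\rho^{2\tau}$, up to factors depending only on $\kappa$. The polar factor of the true transform attains only about $\rho^\tau$. For real orthogonal transforms we determine the exponent within a factor of two. When $\kappa$ is unrestricted, every unitary transform can miss almost all of the energy, even with a budget superpolynomial in $s$. For $s=2$, however, $t$ coefficients always give error $O(1/t)$.

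## I. Introduction

Learning a sparse model becomes much simpler when the transform is required to be unitary. For training signals forming the columns of $P\in\mathbb R^{n\times N}$ and a budget of $t$ coefficients per signal, the problem is

$$
\min_{W,Z}\ \|WP-Z\|_F^2\quad\text{s.t.}\quad W^*W=I,\quad \|Z_{(\cdot,j)}\|_0\le t\ \ \forall j. \tag{1}
$$

Alternating minimization for (1) needs only hard thresholding and a singular value decomposition. Ravishankar, Ma and Needell [1], [2] analyzed its local convergence when some unitary transform sparsifies the data exactly. They first treat white data, $PP^T=I$, and then obtain a general rate involving the condition number of the coefficient matrix.

Data generated by a non-unitary dictionary are commonly whitened before a unitary method is applied [3]–[6]. If the coefficient matrix $X$ has $XX^T$ nearly proportional to $I$, whitening makes the dictionary nearly unitary. For correlated coefficients it does not. This suggests a question about the objective itself: *if white data are exactly sparse under an invertible transform, how small is the optimal value of (1)?*

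The classical candidate for $W$ is the polar factor of the true transform, also known as Löwdin orthogonalization [7]. It gives relative error at most $\rho^2$ at $t=s$. The closest results for larger budgets are decay estimates for inverses and inverse square roots of banded or sparse matrices [8], [9]. These concern particular orthogonalizations, and they require sparsity of $XX^T$, which does not follow from column sparsity of $X$. To our knowledge, the optimum over all unitary transforms has not been studied.

In this work, we find the optimal tradeoff between budget and error over complex unitary transforms. Roughly, raising the sparsity to the power $k$ raises the error to the power $k$, in every dimension and for every number of signals. We then show that, without a bound on the condition number, whitening does not reduce the invertible model to the unitary one at any polynomial budget.

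Several tools are borrowed. Chebyshev approximation is used as in [8], [9]. Encoding a deep circuit in the inverse of a sparse matrix is an idea of Harrow, Hassidim and Lloyd [10], and our lower bounds use uncertainty estimates in the style of [11]. The argument for $s=2$ adapts the harmonic extensions of Schild, Rao and Srivastava [12] and the random elimination order of Kyng and Sachdeva [13].

## II. Approximation Analysis

### A. Notation

We write $Y^*$ for the conjugate transpose, $\langle Y,F\rangle=\operatorname{tr}(Y^*F)$, and $\|Y\|_{\max}$ for the largest modulus of an entry. The spectral norm of the matrix of entrywise moduli of $Y$ is denoted $\nu(Y)$. It is subadditive and submultiplicative, and it dominates $\|Y\|_2$.

The operator $H_t$ keeps $t$ entries of largest modulus in each column, so $Z=H_t(WP)$ is optimal in (1) for a given $W$. The *relative error* of $W$ is $\|WP-H_t(WP)\|_F^2/\|P\|_F^2$.

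For a power of two $r\ge2$, $\Phi_r$ is the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, with trace zero and entries $\pm r^{-1/2}$.

### B. Assumptions

- $(A_1)$ **Generative model:** $BP=X$ for some invertible $B\in\mathbb R^{n\times n}$.
- $(A_2)$ **Sparsity:** Each column of $X$ has at most $s$ nonzeros.
- $(A_3)$ **Whiteness:** $PP^T=I$.
- $(A_4)$ **Conditioning:** The condition number of $B$ is at most $\kappa$, where $\kappa>1$.

We put

$$
G=XX^T=BB^T,\qquad W_0=G^{-1/2}B,\qquad \rho=\frac{\kappa-1}{\kappa+1}.
$$

Thus $W_0$ is the polar factor of $B$, and $X=G^{1/2}W_0P$. If the raw data are $DX$, with $D$ invertible and $X$ column-sparse of rank $n$, whitening yields $(A_1)$–$(A_3)$. Assumption $(A_4)$ then concerns only the conditioning of $X$, and not that of $D$.

Let $\mathcal E_{\mathbb R}(s,t,\kappa)$ be the supremum, over all $n$, $N$ and data satisfying $(A_1)$–$(A_4)$, of the smallest relative error of a real orthogonal $W$. Define $\mathcal E_{\mathbb C}\le\mathcal E_{\mathbb R}$ in the same way with complex unitary $W$. We write $\kappa=\infty$ when $(A_4)$ is dropped.

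The square root of the optimal value of (1) is $1$-Lipschitz in $P$, so lower bounds may be proved on limits of admissible data. Our lower bounds on $\mathcal E_{\mathbb C}$ use only $W^*W=I$. They therefore also hold for tall $W$, that is, for tight frames of any redundancy.

### C. Main Results and Proofs

Theorems II.1 and II.2 treat finite $\kappa$, and Theorems II.3 and II.4 treat $\kappa=\infty$. We begin with three elementary estimates.

**Lemma 1.**

(a) *If $Y$ has $n$ rows, then $\|Y-H_t(Y)\|_F\le\nu(Y)\sqrt{n/(4t)}$.*

(b) *Under $(A_2)$, $\nu(X)^2\le s\max_iG_{ii}$.*

(c) *If $Z_1,Z_2$ each have $n$ columns, all $t$-sparse, and rows of norm at most one, then $|\langle Z_1^*Z_2,F\rangle|\le tn\|F\|_{\max}$ for every $F$.*

*Proof.* (a) Let the kept and discarded parts of a column $y$ have $\ell_1$ norms $a$ and $b$. The discarded energy is at most $ab/t\le\|y\|_1^2/(4t)$. Applying the definition of $\nu$ to the all-ones vector gives $\sum_j\|Y_{(\cdot,j)}\|_1^2\le n\,\nu(Y)^2$.

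(b) By Cauchy–Schwarz, $\sum_j(\sum_i|X_{ij}|a_i)^2\le s\sum_ia_i^2G_{ii}$.

(c) Let row $i$ of $Z_1$ and of $Z_2$ have $a_i$ and $b_i$ nonzeros. These rows have $\ell_1$ norms at most $\sqrt{a_i}$ and $\sqrt{b_i}$. The moduli of the entries of $Z_1^*Z_2$ therefore sum to at most $\sum_i\sqrt{a_ib_i}\le tn$. ∎

**Theorem II.1.** *Let $k\ge1$ be odd, let $b=8\rho^{-2}(1-\rho)^{-2}$, and let $t\ge(bs)^k$. Then*

$$
\mathcal E_{\mathbb C}(s,t,\kappa)\le2\rho^{2k},\qquad \mathcal E_{\mathbb R}(s,t,\kappa)\le8\rho^{k+1}.
$$

*The second bound is achieved by the polar factor $W_0$.*

Stacking the real and imaginary parts of the complex transform gives a real $2n\times n$ matrix with $W^TW=I$. It achieves the first bound with budget $2t$.

*Proof.* Write $k=2d+1$. Rescale $B$ so that the spectrum of $G$ lies in $\mathcal I=[(1-\rho)^2,(1+\rho)^2]$. Lemma 1(b) gives $\nu(X)\le2\sqrt s$ and $\nu(G)\le4s$. By Lemma 1(a), for every polynomial $v$, the matrix $v(G)X$ is within Frobenius distance

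$$
\nu(v(G))\sqrt{ns/t} \tag{2}
$$

of a matrix with $t$-sparse columns. It remains to choose $v$ so that $v(G)X$ is close to a unitary transform of $P$.

*Complex case.* Each $\lambda\in\mathcal I$ equals $(1-\rho w)(1-\rho\bar w)$ for some $|w|=1$. For a $k$th root of unity $\zeta$, define

$$
f_\zeta(\lambda)=\zeta\lambda+(1-\zeta)(1-\rho^2\zeta)=(1-\rho\zeta w)(1-\rho\zeta\bar w).
$$

Then $f_1(\lambda)=\lambda$ and $f_{\bar\zeta}(\lambda)=\overline{f_\zeta(\lambda)}$. Let $v$ be the product of the $f_\zeta$ over the $d$ roots with positive imaginary part. We obtain

$$
\lambda|v(\lambda)|^2=\prod_{\zeta^k=1}f_\zeta(\lambda)=|1-\rho^kw^k|^2. \tag{3}
$$

Hence $v$ does not vanish on $\mathcal I$, and $\epsilon(\lambda)=\sqrt\lambda\,|v(\lambda)|-1$ has modulus at most $\rho^k$ there.

Put $\psi=v/|v|$ and $W=\psi(G)W_0$. This matrix is unitary, and

$$
\|v(G)X-WP\|_F=\|\epsilon(G)WP\|_F\le\rho^k\sqrt n.
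$$

Each factor satisfies $\nu(f_\zeta(G))\le4s+4\le8s$. So (2) is at most $\sqrt{n(8s)^k/(8t)}\le\rho^k\sqrt{n/8}$. The relative error is at most $(1+8^{-1/2})^2\rho^{2k}\le2\rho^{2k}$.

*Real case.* Let $C(\lambda)$ be the Chebyshev polynomial of degree $d+1$ evaluated at $(1+\rho^2-\lambda)/(2\rho)$. Let $v$ be the polynomial of degree at most $d$ that interpolates $\lambda^{-1/2}$ at the zeros of $C$. The interpolant of $1/(\lambda+y^2)$ at these points is

$$
\frac{1-C(\lambda)/C(-y^2)}{\lambda+y^2}.
$$

We have $|C|\le1$ on $\mathcal I$ and $C(-y^2)\ge C(0)\ge\rho^{-d-1}/2$. Integrating, using $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+y^2)^{-1}dy$, gives $|\sqrt\lambda\,v(\lambda)-1|\le2\rho^{d+1}$ on $\mathcal I$. Thus

$$
\|v(G)X-W_0P\|_F\le2\rho^{d+1}\sqrt n.
$$

Divided differences of order $j$ of $\lambda^{-1/2}$ on $\mathcal I$ have modulus at most $(1-\rho)^{-2j-1}$. Newton's form of $v$ therefore gives $\nu(v(G))\le2(8s)^d(1-\rho)^{-k}$, and (2) is at most $\rho^k\sqrt{n/2}$. The relative error is at most $(2+2^{-1/2})^2\rho^{2d+2}\le8\rho^{k+1}$. ∎

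The gain in the complex case comes from (3). Only the modulus of $v$ has to approximate $\lambda^{-1/2}$, because the transform absorbs the phase. The next result shows that this gain is optimal and that the polar factor cannot match it.

**Theorem II.2.** *Let $s\ge4$ and let $k\ge1$ be an integer.*

(i) *If $t\le\rho^k(s/4)^{k+1}/18$, then*

$$
\mathcal E_{\mathbb C}(s,t,\kappa)\ge\frac{1-\rho^2}{9}\,\rho^{2k}.
$$

(ii) *If $k$ is odd, $t\le s^{k+1}$, and $s$ is sufficiently large in terms of $k$ and $\kappa$, then on some data satisfying $(A_1)$–$(A_4)$ the relative error of $W_0$ is at least $\frac{1-\rho^2}{5(k+1)}\rho^{k+1}$.*

Consequently, for fixed $\tau>1$ and $\kappa$, and all sufficiently large $s$,

$$
\boxed{\ \frac{1-\rho^2}{9}\,\rho^{2\tau}\ \le\ \mathcal E_{\mathbb C}(s,\lfloor s^\tau\rfloor,\kappa)\ \le\ \frac{2}{\rho^4}\,\rho^{2\tau}.\ } \tag{4}
$$

For the lower bound, take $k=\lfloor\tau\rfloor$. For the upper bound, take the largest odd $k<\tau$ in Theorem II.1. The real quantity $\mathcal E_{\mathbb R}$ lies between the same lower bound and $8\rho^{\tau-1}$.

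The proof uses data consisting of two orthonormal bases.

**Lemma 2.** *Let $M$ be $n\times n$ orthogonal and let $P=[I,\ M]/\sqrt2$. If $W^*W=I$ and $W$ has relative error $e$, then for every $F$,*

$$
\frac{|\langle M,F\rangle|}{n}\le t\|F\|_{\max}+2\sqrt e\,\frac{\|F\|_F}{\sqrt n}+e\|F\|_2.
$$

*Proof.* Write $Z_1=H_t(W)=W+E_1$ and $Z_2=H_t(WM)=WM+E_2$. Then $\|E_1\|_F^2+\|E_2\|_F^2=2ne$ and

$$
M=Z_1^*Z_2-E_1^*WM-W^*E_2-E_1^*E_2.
$$

Pair this identity with $F$. The rows of $W$ and $WM$ have norm at most one, so Lemma 1(c) bounds the first term. The middle terms contribute at most $(\|E_1\|_F+\|E_2\|_F)\|F\|_F\le2\sqrt{ne}\,\|F\|_F$. The last contributes at most $\|E_1\|_F\|E_2\|_F\|F\|_2\le ne\|F\|_2$. ∎

*Proof of Theorem II.2.* Let $r$ be the power of two with $s/4<r\le s/2$, and let $n=r^m$. On $(\mathbb R^r)^{\otimes m}$, define one stage of the fast Hadamard transform:

$$
U(x_1\otimes\cdots\otimes x_m)=x_2\otimes\cdots\otimes x_m\otimes\Phi_rx_1.
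$$

Both $U$ and $U^T$ are orthogonal with $r$-sparse columns, and $\|U^j\|_{\max}=r^{-j/2}$ for $1\le j\le m$.

For such $j$, a diagonal entry of $U^j$ can be nonzero only if its index $(i_1,\dots,i_m)$ has period $j$. Hence $|\operatorname{tr}U^j|\le r^j$. With $S=U^2$, it follows that for fixed integers $i,j$,

$$
n^{-1}\langle S^i,S^j\rangle\to\delta_{ij}\qquad(m\to\infty). \tag{5}
$$

Set

$$
B=U^T(I+\rho S),\qquad M=(I+\rho S)^{-1}(\rho I+S),\qquad P=[I,\ M]/\sqrt2.
$$

The matrix $M$ is orthogonal because $|\rho+z|=|1+\rho z|$ on the unit circle. The singular values of $B$ lie in $[1-\rho,1+\rho]$. Moreover,

$$
\sqrt2\,BP=[U^T+\rho U,\ \ \rho U^T+U]
$$

has $2r$-sparse columns. So $(A_1)$–$(A_4)$ hold.

(i) Take $F=S^{k+1}(I+\rho S)^{-1}$. Then

$$
M=\rho I+(1-\rho^2)\sum_{j\ge1}(-\rho)^{j-1}S^j,\qquad F=\sum_{j\ge k+1}(-\rho)^{j-k-1}S^j.
$$

By (5) and dominated convergence, as $m\to\infty$,

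$$
\frac{\langle M,F\rangle}{n}\to(-\rho)^k,\qquad \frac{\|F\|_F^2}{n}\to\frac1{1-\rho^2},\qquad \limsup\|F\|_{\max}\le2r^{-k-1}.
$$

Also $\|F\|_2\le1/(1-\rho)$. With $x=\sqrt{\mathcal E_{\mathbb C}/(1-\rho^2)}$, Lemma 2 yields

$$
\rho^k\le2tr^{-k-1}+2x+(1+\rho)x^2\le\rho^k/9+2x+2x^2.
$$

This is impossible if $x<\rho^k/3$, which proves (i).

(ii) Here $W_0=U^Tg(S)$, where $g(z)=(1+\rho z)^{1/2}(1+\rho/z)^{-1/2}$. Let $j=(k+1)/2$, and let $\gamma$ be the coefficient of $z^{-j}$ in $g$. The numbers $a_i=4^{-i}\binom{2i}{i}$ decrease and satisfy $a_j\ge1/(2\sqrt j)$. Multiplying the two binomial series gives

$$
(-1)^j\gamma=\rho^j\Big(a_j-\sum_{i\ge1}\Big|\tbinom{1/2}{i}\Big|a_{i+j}\rho^{2i}\Big)\ge\rho^ja_j\sqrt{1-\rho^2}.
$$

Hence $\gamma^2\ge(1-\rho^2)\rho^{k+1}/(2k+2)$.

By (5), $n^{-1}\langle W_0,U^{-k-2}\rangle\to\gamma$. The columns of $H_t(W_0)$ have $\ell_1$ norm at most $\sqrt t$, so

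$$
n^{-1}|\langle H_t(W_0),U^{-k-2}\rangle|\le\sqrt{t/r^{k+2}}.
$$

The right side tends to zero as $s\to\infty$. For large $s$ and then large $m$, Cauchy–Schwarz gives $\|W_0-H_t(W_0)\|_F^2\ge\frac45\gamma^2n$. The first block of $P$ alone therefore contributes relative error at least $\frac25\gamma^2$. ∎

By Theorem II.1, a polynomial budget achieves any fixed accuracy when $\kappa$ is bounded. Without $(A_4)$, a polynomial budget need not capture even a fixed fraction of the energy.

**Theorem II.3.** *There is an absolute constant $c>0$ such that, for all $s\ge2$, $\tau\ge2$ and $s\le t\le s^\tau$,*

$$
\frac1s\ \le\ 1-\mathcal E_{\mathbb R}(s,t,\infty)\ \le\ 1-\mathcal E_{\mathbb C}(s,t,\infty)\ \le\ 2s^{-c/(\tau\log^2\tau)}.
$$

Thus the worst-case captured fraction is $s^{-\Theta(1)}$ at every fixed polynomial budget. It still tends to zero when $\tau=\log s/(\log\log s)^3$.

*Proof.* For the first inequality, rescale the rows of $B$ so that $G_{ii}=1$. Then $\|G\|_2\le s$ by Lemma 1(b), so $\langle W_0P,X\rangle=\operatorname{tr}G^{1/2}\ge n/\sqrt s$. Hence $\|W_0P-X/\sqrt s\|_F^2\le n(1-1/s)$.

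We prove the last inequality in three steps.

*The data.* Let $m$ be even, and let $A$ be the adjacency matrix of the cube $\{0,1\}^m$. It has $m$-sparse columns and integer eigenvalues. Let $Q$ be the orthogonal projection onto its kernel. The normalized rank of $Q$ is

$$
\delta=2^{-m}\binom m{m/2}\ge(2m)^{-1/2}.
$$

Whiten $[A,\ \eta I]$ and multiply on the left by the orthogonal matrix $\operatorname{sgn}(A)+Q$. As $\eta\downarrow0$, the result converges to $[I-Q,\ Q]$. The $d$th tensor power of this limit, denoted $P$, is therefore a limit of white data that are $m^d$-sparse under invertible transforms.

Up to column order, $P$ consists of $n\times n$ projections $Q_u$ indexed by $u\subseteq\{1,\dots,d\}$, where $n=2^{md}$. The projection $Q_u$ has tensor factor $Q$ at the positions in $u$ and $I-Q$ elsewhere. Its trace is $p_un$, with $p_u=\delta^{|u|}(1-\delta)^{d-|u|}$.

*An uncertainty estimate.* Put $\alpha=2/m$ and $\varphi=\frac12+\frac1\pi$. We claim that for every $y$ in the complex range of $Q_u$ and every coordinate set $J$,

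$$
\|y_J\|_2^2\le|J|^\alpha\varphi^{|u|}\|y\|_2^2. \tag{6}
$$

Since $A$ has integer spectrum, $Q=\mathbb E\,e^{\mathrm i\theta A}$ for $\theta$ uniform on $[0,2\pi]$. Furthermore,

$$
e^{\mathrm i\theta A}=\begin{pmatrix}\cos\theta&\mathrm i\sin\theta\\ \mathrm i\sin\theta&\cos\theta\end{pmatrix}^{\otimes m}.
$$

Its entries have modulus at most $\mu(\theta)^m$, where $\mu(\theta)=\max(|\cos\theta|,|\sin\theta|)$. Note that $\mathbb E\,\mu(\theta)^2=\varphi$.

Replacing each factor $I-Q$ of $Q_u$ by $I$ increases $Q_u$ in the positive semidefinite order. The resulting matrix is an average of unitary matrices over independent angles $(\theta_i)_{i\in u}$. The $J\times J$ submatrix of each such unitary has norm at most

$$
\min\Big\{1,\ |J|\prod_{i\in u}\mu(\theta_i)^m\Big\}\le|J|^\alpha\prod_{i\in u}\mu(\theta_i)^2.
$$

Averaging gives $\|(Q_u)_{J,J}\|_2\le|J|^\alpha\varphi^{|u|}$, which is equivalent to (6).

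*The captured energy.* Let $W^*W=I$. The rows of $WQ_u$ lie in the range of $Q_u$. Their squared norms satisfy $b_i\le1$ and $\sum_ib_i=p_un$. Thresholding keeps a set $J_i$ in row $i$, with $\sum_i|J_i|\le tn$. By (6) and Hölder's inequality, the energy kept in this block is at most

$$
\varphi^{|u|}\sum_i|J_i|^\alpha b_i^{1-\alpha}\le n\,t^\alpha\varphi^{|u|}p_u^{1-\alpha}.
$$

Summing over $u$, the captured fraction is at most

$$
t^\alpha\big[(1-\delta)^{1-\alpha}+\varphi\delta^{1-\alpha}\big]^d.
$$

The bracket is at most $1-\delta\big(1-\alpha-\varphi(2m)^{1/m}\big)$. Since $(1-\varphi)/\sqrt2>1/10$, it is at most $e^{-1/(10\sqrt m)}$ for all $m\ge m_0$, where $m_0$ is absolute.

Choose the least even $m\ge m_0$ with $\sqrt m\ge40\tau\log m$, and take $d=\lfloor\log s/\log m\rfloor$. Then $m^d\le s$, and the captured fraction is at most

$$
2s^{\,2\tau/m-1/(10\sqrt m\log m)}\le2s^{-1/(20\sqrt m\log m)}.
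$$

Finally, $\sqrt m\log m=O(\tau\log^2\tau)$. ∎

At the smallest nontrivial sparsity, no conditioning assumption is needed.

**Theorem II.4.** *For every $t\ge1$, $\mathcal E_{\mathbb R}(2,t,\infty)\le18/t$.*

*Proof.* If $X$ has $2$-sparse columns, there is a positive diagonal matrix $D$ such that $DXX^TD$ is weakly diagonally dominant [14]. After rescaling the rows of $B$, we may thus write

$$
a^TGb=\sum_{u<v}|G_{uv}|(a_u+\sigma_{uv}a_v)(b_u+\sigma_{uv}b_v)+\sum_ud_ua_ub_u,
$$

with $\sigma_{uv}=\pm1$ and $d_u\ge0$. Let $[a]_\eta$ denote $a$ with its entries clipped to $[-\eta,\eta]$. Clipping is odd, nondecreasing and $1$-Lipschitz, so term by term,

$$
[a]_\eta^TG[a]_\eta\le[a]_\eta^TGa\le a^TGa. \tag{7}
$$

For $R\subseteq\{1,\dots,n\}$ and $k\in R$, let $h_{R,k}$ minimize $h^TGh$ subject to $h(k)=1$ and $h=0$ on $R\setminus\{k\}$. Then $Gh_{R,k}$ vanishes outside $R$. For any choice of signs, $\sum_{k\in R}\pm h_{R,k}$ is the unique minimizer with those values on $R$. By (7), it equals its own clipping at level one. Therefore

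$$
\sum_{k\in R}|h_{R,k}(u)|\le1\qquad\text{for every }u. \tag{8}
$$

Start with $R_n=\{1,\dots,n\}$. For $i=n,\dots,1$, choose $k_i\in R_i$ uniformly at random, and set $h_i=h_{R_i,k_i}$ and $R_{i-1}=R_i\setminus\{k_i\}$. If $i<i'$, then $h_{i'}$ vanishes on $R_i$, so $h_{i'}^TGh_i=0$. The vectors $h_i^TB/\sqrt{h_i^TGh_i}$ are thus the rows of an orthogonal matrix $W$.

Put $\eta_i=(8/t)\sqrt{n/i}$. Let $K_j$ be the set of $i$ such that $|h_i(u)|>\eta_i$ for some $u$ in the support of $X_{(\cdot,j)}$. If $i\notin K_j$, clipping $h_i$ at level $\eta_i$ does not change $h_i^TX_{(\cdot,j)}$. By (7),

$$
\sum_{j:\,i\notin K_j}(WP)_{ij}^2\le\frac{[h_i]_{\eta_i}^TGh_i}{h_i^TGh_i}=\min(\eta_i,1),
$$

since only the coordinate $k_i$ contributes to the numerator and the denominator. Keeping the entries indexed by $K_j$ in column $j$ therefore loses total energy at most $\sum_i\eta_i\le16n/t$.

By (8), given the earlier choices, the probability that $i\in K_j$ is at most $2/(i\eta_i)$. These bounds sum to at most $t/2$. Hence $\mathbb E\,2^{|K_j|}\le e^{t/2}$, and

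$$
\Pr(|K_j|>t)\le(\sqrt e/2)^t\le2/t.
$$

Replace column $j$ by zero whenever $|K_j|>t$. This costs at most $\|P_{(\cdot,j)}\|_2^2$, which does not depend on $W$. The expected total error is at most $16n/t+2n/t$. ∎

## III. Examples

We give two explicit examples. The first isolates the role of whitening. The second shows what an extension of Theorem II.4 to $s=3$ would entail.

**Unwhitened data.** Let $P=I+\rho\Phi_n$ and $B=P^{-1}$. Then $(A_1)$, $(A_2)$ and $(A_4)$ hold with $s=1$. For any unitary $W$, the rows of $Z=H_t(WP)$ have norm at most $2$. Expanding $\|(W-Z)P^{1/2}\|_F^2\ge0$ and using Lemma 1(c) gives

$$
\|WP-Z\|_F^2\ge\|P\|_F^2-n-\rho\langle Z^*Z,\Phi_n\rangle\ge\rho^2n-4\rho t\sqrt n.
$$

For every fixed budget, the relative error is thus at least $\rho^2/(1+\rho^2)-o(1)$ as $n\to\infty$. The decay in (4) therefore requires whiteness.

**Data built from circuits.** In a linear circuit, each gate computes an arbitrary real linear combination of two earlier nodes.

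**Proposition III.1.** *If $\mathcal E_{\mathbb C}(3,t,\infty)\to0$ as $t\to\infty$, then linear circuits computing $\Phi_m$ require $\omega(m)$ gates.*

*Proof.* Suppose that $g\le Cm$ gates suffice for infinitely many $m$. Form $X$ with one row for each of the $n=m+g$ nodes. Its columns are the $g$ gate relations multiplied by $\lambda$, followed by the unit vectors of the $m$ inputs and the $m$ outputs. All columns are $3$-sparse.

An assignment of values to the nodes corresponds bijectively to its inputs $x$ and its scaled gate residuals $y$. The row space of $X$ therefore consists of the vectors $(y,\ x,\ \Phi_mx+Ly/\lambda)$, for a fixed matrix $L$. Letting $\lambda\to\infty$ shows that $I_g\oplus\big([I_m,\ \Phi_m]/\sqrt2\big)$ is a limit of admissible data.

Apply Lemma 2 to the second block and the last $m$ columns of $W$, with $M=F=\Phi_m$. When $m\ge4t^2$, it gives $2\sqrt e+e\ge1/2$, so $e\ge1/20$. Thus $\mathcal E_{\mathbb C}(3,t,\infty)\ge1/(20(C+1))$ for every $t$, a contradiction. ∎

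Proving a superlinear lower bound for an explicit matrix in this model is a long-standing problem [15], and as far as we know it remains open.

## IV. Conclusion

For white data with a well-conditioned sparsifying transform, the unitary constraint costs a polynomial increase in sparsity. Equation (4) gives the optimal tradeoff for complex unitary transforms, and the same exponent holds for real tight frames of any redundancy at least two. Without a conditioning bound, no polynomial increase suffices.

Two questions remain unresolved. For real square transforms, we have only placed the error between the orders $\rho^{2\tau}$ and $\rho^\tau$. For fixed $s\ge3$ and unrestricted $\kappa$, we do not know whether the worst-case error tends to zero as the budget grows. By Proposition III.1, a positive answer would imply a superlinear circuit lower bound.
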